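# Lévy Thinning without a Clock

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dropout can shorten a document by half without being told how long the document was expected to be. Other forms of Lévy thinning seem to need this information: to rewind a process from time $T$ to time $\alpha T$, they use $T$. We ask which Lévy models can be rewound exactly when $T$ is unknown, under the same assumption that makes thinning preserve the Bayes decision boundary. Brownian motion can, in every dimension. The norm of a Gaussian example hides a Poisson count, and applying dropout to that count leads to an exact, and unique, thinning scheme. We then prove a converse. Among regular families with continuous features, Brownian motion is the only one that can be thinned in this way, and among those with light-tailed count features, only bags of words can.

## 1 Introduction

Training examples often differ in how much evidence went into them. One patient's biomarkers are summed over three measurements and another's over thirty, and only the totals may reach the analyst. We would like to augment such data with pseudo-examples that look exactly as if half as many measurements had been taken, without knowing how many there were.

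Wager, Fithian and Liang (2016) give a general recipe for the case where we do know. They model an input as the value $X=A_T$ of a Lévy process whose law depends on a latent topic $\theta$, and draw a pseudo-example $\tilde X$ from the bridge distribution of $A_{\alpha T}$ given $A_T$. In an exponential family the bridge is free of $\theta$. It usually depends on $T$, however. They single out the Poisson model as a convenient exception, and state that Gaussian and Gamma thinning require $T$. For instance, if $X\sim\mathcal N(T\theta,TI_d)$, the bridge is
$$\tilde X\mid X\sim\mathcal N\big(\alpha X,\ \alpha(1-\alpha)\,T I_d\big).\tag{1}$$

They also show that if all topics have equal information content, which here means that $|\theta|$ is constant, then the class probabilities given $X=x$ do not depend on $T$. So $T$ is irrelevant for classifying an example, yet appears to be necessary for augmenting it. Guessing is not harmless. If we run (1) with $T'$ in place of $T$, the class probabilities of a pseudo-example at $x$ are those of an original example at $cx$, where $c=T/(\alpha T+(1-\alpha)T')$, and the decision boundary is dilated. This raises a question: which Lévy models can be thinned exactly without knowing $T$?

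**From bridges to blind thinning.** The guarantee that thinning preserves class probabilities involves only the law of $\tilde X$ given $\theta$. It does not matter whether $X$ and $\tilde X$ lie on a common Lévy path. We therefore allow any randomized map that turns time-$t$ examples into time-$\alpha t$ examples, for all $t$ and all topics at once, and call it a *blind thinning*.

**Overview of results.** Our first result is that Brownian motion has a blind thinning, which we construct explicitly. The only input it needs, besides $X$, is the common value of $|\theta|$.

Second, this scheme is unique, and it fails as soon as we admit one topic with a different norm. Its first two conditional moments are those of (1) with $T$ replaced by an unbiased estimate, but it is not Gaussian.

Third, we show that nothing else works. If the features are continuous and a blind thinning exists for even one $\alpha$, the process is a Brownian motion. If they are counts with all exponential moments, the process is a bag of words. Thus Gaussian noising and dropout, the two familiar members of the Lévy framework, are picked out by a common property.

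**Related work.** Binomial thinning of Poisson topic models was analyzed by Wager et al. (2014). Bridge kernels for convolution-closed families appear in Joe (1996), and underlie the data thinning of Neufeld et al. (2024), where the parameter corresponding to $T$ must be known outside the Poisson case. Dharamshi et al. (2024) prove that a single multivariate Gaussian with unknown covariance cannot be nontrivially split into independent pieces. We ask only for the right marginal law, so our existence result does not conflict with theirs, and our impossibility result must rule out kernels that are not splittings at all.

In the language of Blackwell (1953), we are comparing two experiments indexed by $(t,\theta)$. For exponential families with a common natural parameter ranging over an open set, such comparisons are governed by convolution theorems (Ehm and Müller, 1983; Janssen, 1988). Here $t$ is unknown and $\theta$ is confined to a hypersurface, so those results do not apply. Large deviations have been used to compare experiments by Mu et al. (2021).

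The ingredients of our construction are classical. They are the Bessel distribution of the Poisson index in a noncentral $\chi^2$ variable (Pitman and Yor, 1982; Yuan and Kalbfleisch, 2000), beta–gamma intertwining (Carmona, Petit and Yor, 1998), and the von Mises–Fisher law of the direction of a drifting Brownian motion (Rogers and Pitman, 1981). To our knowledge, the resulting kernel and the characterization are new.

## 2 Blind Thinning

Let $(A_t)$ be a Lévy process in $\mathbb R^d$ with Laplace exponent
$$\psi(\xi)=\log\mathbb E\,e^{\xi\cdot A_1}=b\cdot\xi+\tfrac12\xi^\top\Sigma\xi+\int\big(e^{\xi\cdot z}-1-\xi\cdot z\,1_{|z|\le1}\big)\,\nu(dz),$$
and let $D=\{\psi<\infty\}$. Write $P_0^t$ for the law of $A_t$. An example with topic $\theta\in D$, observed at time $t$, has law
$$P_\theta^t(dx)=e^{\theta\cdot x-t\psi(\theta)}P_0^t(dx).$$
We make two assumptions throughout.

**Assumption 1 (regular family).** $D$ is open and $\operatorname{Cov}(A_1)$ is positive definite.

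**Assumption 2 (equal information content).** The topics range over $\Theta=\{\theta\in D:\psi(\theta)=\psi_0\}$, where $\psi_0$ is known and $\Theta$ has at least two points.

Assumption 2 is the condition under which Wager et al. (2016) prove invariance of the Bayes boundary, except that we take the constant to be known. With fewer than two topics there would be nothing to classify.

**Definition.** For $\alpha\in(0,1)$, a *blind $\alpha$-thinning* is a Markov kernel $K$ such that
$$P_\theta^tK=P_\theta^{\alpha t}\qquad\text{for all }t>0\text{ and all }\theta\in\Theta.\tag{2}$$

### 2.1 Motivating Example: Bags of Words

We call $(A_t)$ a *bag of words* if it is a compound Poisson process without drift, and there is a vector $w$ with $w\cdot z=1$ for $\nu$-almost every $z$. Ordinary word counts are the case where the jumps are coordinate vectors and $w=(1,\dots,1)$. Sums of word embeddings are another, provided that the document length is one of the features.

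Such an example reveals its own number of jumps, $n=w\cdot X$. Given $X$, the jumps are distributed as $n$ independent draws from $\nu/\nu(\mathbb R^d)$ conditioned to sum to $X$, whatever $t$ and $\theta$ may be. We can sample them, keep each with probability $\alpha$, and add up the survivors. This is dropout, and it satisfies (2).

### 2.2 Thinning Brownian Motion

Suppose now that $\nu=0$. After multiplying the features by $\Sigma^{-1/2}$ and reparametrizing the topics, Assumption 2 reads
$$X\sim\mathcal N(t\theta,\,tI_d),\qquad|\theta|=\kappa,$$
for a known $\kappa>0$. There are no jumps to delete. However, $|X|^2/t$ is a noncentral $\chi^2$ variable, and hence a Poisson mixture of central ones. We treat the mixing index as the length of a hidden document.

Let $\sigma$ be the uniform distribution on the unit sphere, let $(a)_n$ denote the rising factorial, and set
$$Z(r)=\int e^{r\theta\cdot\omega}\sigma(d\omega)=\sum_{n\ge0}\frac{(\kappa r/2)^{2n}}{n!\,(d/2)_n}.$$

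> **Procedure 1. Blind Gaussian Thinning**
>
> Input: an example $X=R\omega$ with $R>0$ and $|\omega|=1$, and $\alpha\in(0,1)$.
>
> 1. Draw a count $N$ with $\mathbb P[N=n]=\dfrac{(\kappa R/2)^{2n}}{n!\,(d/2)_n\,Z(R)}$.
> 2. Apply dropout: $\tilde N\sim\operatorname{Binom}(N,\alpha)$.
> 3. Draw $B\sim\operatorname{Beta}(d/2+\tilde N,\ N-\tilde N)$, with $B=1$ if $\tilde N=N$. Set $\tilde R=R\sqrt{\alpha B}$.
> 4. Draw a unit vector $u$ with density $e^{\kappa\tilde R\,u\cdot\omega}/Z(\tilde R)$ with respect to $\sigma$. Run a Brownian motion with drift $\kappa u$ from $\tilde R\omega$ until it first has norm $R$, at a point $R\tilde\omega$.
>
> Output: $\tilde X=\tilde R\tilde\omega$.

**Theorem 1.** *For every $d\ge1$, $\kappa>0$ and $\alpha\in(0,1)$, Procedure 1 is a blind $\alpha$-thinning.*

*Proof.* Fix $t$ and $\theta$. We begin with the norm. The law of $R^2$ can be generated as
$$N\sim\operatorname{Pois}(t\kappa^2/2),\qquad R^2\mid N\sim\operatorname{Gamma}(d/2+N,\ 2t),\tag{3}$$
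where $2t$ is the scale. By Bayes' rule, $\mathbb P[N=n\mid R]$ is proportional to
$$\frac{(t\kappa^2/2)^n}{n!}\cdot\frac{R^{2n}}{(2t)^n\,\Gamma(d/2+n)}.$$
The powers of $t$ cancel, so Step 1 produces a pair $(N,R)$ with the joint law (3). Therefore $\tilde N\sim\operatorname{Pois}(\alpha t\kappa^2/2)$. Given $(N,\tilde N)$, the beta–gamma identity gives $BR^2\sim\operatorname{Gamma}(d/2+\tilde N,2t)$. Thus $(\tilde N,\tilde R)$ satisfies (3) with $\alpha t$ in place of $t$.

Next we treat the direction. Given $R=r$, it has the von Mises–Fisher law
$$V_r(d\omega)=e^{r\theta\cdot\omega}\sigma(d\omega)/Z(r),$$
at every time $t$. Steps 1–3 use only $R$, so this is also its law given $R=r$ and $\tilde R=s$. Note that $0<s<r$. It remains to show that Step 4 maps $V_r$ to $V_s$.

Let $W$ be a driftless Brownian motion started at $s\omega$, let $\tau$ be the first time that $|W|=r$, and define
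$$\Pi(\omega,d\tilde\omega)=\mathbb E\big[e^{-\kappa^2\tau/2};\ W_\tau/r\in d\tilde\omega\big].$$
This kernel has two properties. First, the measure $\sigma(d\omega)\Pi(\omega,d\tilde\omega)$ is symmetric. Indeed, it is invariant under the orthogonal group, and the average of a function of $(\omega,\tilde\omega)$ over that group depends only on $\omega\cdot\tilde\omega$. Second, optional stopping of the martingale $e^{\theta\cdot W_a-\kappa^2a/2}$, which is bounded up to time $\tau$, gives
$$\int\Pi(\omega,d\tilde\omega)\,e^{r\theta\cdot\tilde\omega}=e^{s\theta\cdot\omega}.\tag{4}$$

By Girsanov's theorem, the exit direction under drift $\kappa u$ has law $e^{\kappa u\cdot(r\tilde\omega-s\omega)}\Pi(\omega,d\tilde\omega)$. Averaging over $u$ shows that the kernel of Step 4 is $\Pi\cdot Z(r)/Z(s)$. By symmetry and then (4), the law of $\tilde\omega$ is
$$\frac1{Z(s)}\int_\omega e^{r\theta\cdot\omega}\,\sigma(d\omega)\,\Pi(\omega,d\tilde\omega)=\frac{\sigma(d\tilde\omega)}{Z(s)}\int\Pi(\tilde\omega,d\omega)\,e^{r\theta\cdot\omega}=V_s(d\tilde\omega).\qquad\square$$

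When $d=1$, Step 4 simply flips the sign with probability $\frac12\big(1-\tanh(\kappa\tilde R)/\tanh(\kappa R)\big)$.

The procedure may look like one choice among many. The next result shows that its output law is forced.

**Theorem 2.** *In the setting of Theorem 1:*

(a) *Every blind $\alpha$-thinning agrees with Procedure 1 at Lebesgue-almost every input.*

(b) *The statistic $\hat T=R\,Z'(R)/(\kappa^2Z(R))$ is unbiased for $t$, and*
$$\mathbb E[\tilde X\mid X]=\alpha X,\qquad\operatorname{Cov}[\tilde X\mid X]=\alpha(1-\alpha)\,\hat T I_d.$$

(c) *If $|\theta'|\ne\kappa$, no kernel satisfies (2) on $\Theta\cup\{\theta'\}$.*

*Proof.* We first check that the family is complete. Let $f$ have polynomial growth, and suppose that $\int f\,dP_\theta^t=0$ for one $\theta\in\mathbb R^d$ and all $t$. Uniqueness of Laplace transforms in the variable $r^2$ gives
$$\int f(r\omega)\,e^{r\theta\cdot\omega}\sigma(d\omega)=0\quad\text{for almost every }r.\tag{5}$$
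If $f$ is radial, it follows already that $f=0$ almost everywhere.

For general $f$, suppose that the hypothesis holds for all $\theta\in\Theta$, and apply (5) on a countable dense subset of $\Theta$. For almost every $r$, the function $F(\xi)=\int f(r\omega)e^{r\xi\cdot\omega}\sigma(d\omega)$ then vanishes on $\{|\xi|=\kappa\}$. It solves $\Delta F=r^2F$, so by the maximum principle it vanishes on the whole ball. Hence $f=0$ almost everywhere.

For (a), apply completeness to $K(x,E)-K'(x,E)$, where $K,K'$ are two blind thinnings and $E$ ranges over rational boxes.

For (b), note that $\hat T=2\,\mathbb E[N\mid R]/\kappa^2$, which is unbiased by (3), and that $\hat T\le R/\kappa$. Theorem 1 gives
$$\mathbb E\tilde X=\alpha\,\mathbb EX,\qquad\mathbb E\tilde X\tilde X^\top=\mathbb E\big[\alpha^2XX^\top+\alpha(1-\alpha)\hat TI_d\big].$$
Since $|\tilde X|\le|X|$, completeness turns these into identities conditional on $X$.

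For (c), such a kernel would be Procedure 1, by (a). Under $\theta'$, the law of the norm would then be thinned correctly both by Steps 1–3 and by the same steps with $|\theta'|$ in place of $\kappa$ (taking $N=0$ if $\theta'=0$). By the radial case of completeness, these two kernels would agree for almost every $R$. But $\mathbb P[\tilde R=\sqrt\alpha R\mid R]=\mathbb E[\alpha^N\mid R]$ is strictly decreasing in $\kappa\ge0$, because the law in Step 1 is a power series family in $\kappa^2$. $\square$

In particular, plugging $\hat T$ into (1) gets two moments right, but no plug-in rule of this form is exact: the unique exact kernel keeps $\tilde X$ in the ball of radius $\sqrt\alpha\,|X|$ and puts positive mass on its boundary.

### 2.3 Blind Thinning Preserves the Bayes Decision Boundary

We can now let every example have its own unobserved time. The argument is that of Wager et al. (2016), integrated over $T$.

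**Corollary 3.** *Let $(Y,\theta)$ have any joint law with $\theta\in\Theta$. Let $T>0$ be independent of $(Y,\theta)$, with any law, and let $X\sim P_\theta^T$. If $\tilde X$ is a blind thinning of $X$, then $\mathbb P[Y=y\mid X=x]$ and $\mathbb P[Y=y\mid\tilde X=x]$ are given by the same function of $x$.*

*Proof.* Given $(Y,\theta)$, the law of $X$ is $e^{\theta\cdot x}m(dx)$, where $m=\mathbb E[e^{-T\psi_0}P_0^T]$. By (2), the same holds for $\tilde X$ with $\alpha T$ in place of $T$. The measure $m$ cancels in Bayes' rule, so both posteriors are proportional to $\mathbb P[Y=y]\,\mathbb E[e^{\theta\cdot x}\mid Y=y]$. $\square$

### 2.4 There Are No Other Schemes

Given Theorem 1, one might hope that every Lévy model hides a similar construction. We say that the features are *continuous* if $A_t$ has a bounded Lebesgue density for some $t$, and *integer-valued* if $A_t\in\mathbb Z^d$ for all $t$.

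**Theorem 4.** *Suppose that Assumptions 1 and 2 hold.*

(a) *If the features are continuous, the following are equivalent: a blind $\alpha$-thinning exists for some $\alpha$; one exists for every $\alpha$; $(A_t)$ is a Brownian motion with drift.*

(b) *If the features are integer-valued and $D=\mathbb R^d$, a blind $\alpha$-thinning exists for every $\alpha$ if and only if $(A_t)$ is a bag of words. If the features are also nonnegative, existence for a single $\alpha$ already implies this.*

The proof is in the appendix. Here we state the inequality behind it, which is easy to check in examples.

Let $M$ be the interior of the convex hull of the support of $A_1$. Under Assumption 1, $\nabla\psi$ is a diffeomorphism from $D$ onto $M$ (Barndorff-Nielsen, 1978, Chapter 9). Let $\xi(\cdot)$ be its inverse, and define
$$H(v)=\psi(\xi(v))-\psi_0,\qquad v\in M.$$
Thus $H(v)$ is the amount by which a topic with mean $v$ would violate Assumption 2.

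**Proposition 5.** *Suppose that the features are continuous or integer-valued, and that (2) holds for all $\theta\in\Theta$ and all sufficiently large integers $t$. If $v\neq0$ and $sv\in M$ for all $s\ge1$, then*
$$H(v/\alpha)\ \ge\ H(v)/\alpha.\tag{6}$$

So once $H$ is positive, it must grow at least linearly along rays. For Brownian motion, $H(v)=(|v|^2-\kappa^2)/2$ is quadratic. For a bag of words, $H(v)$ is $w\cdot v$ minus a positive constant, which is the borderline case. The rest of the proof shows that other patterns of jumps fall short of this borderline, except when integer jumps can cancel each other, where a direct argument applies.

## 3 Examples

### 3.1 Gamma Process

Take $d\ge2$ independent coordinates $X_j\sim\operatorname{Gamma}(t/2,2\sigma_j^2)$, so that Assumption 2 fixes $\prod_j\sigma_j^2$. Here $\psi(\xi)=-\frac12\sum_j\log(1-2\xi_j)$, and
$$H(v)=\tfrac12\sum_j\log v_j-\psi_0.$$
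This tends to infinity along rays, but only logarithmically, so (6) fails. Gamma thinning therefore does require $T$, whatever kernel we use, and even if $T$ is known to be a large integer.

When $d=1$, the level set is a single point, say $\sigma^2=1$, and a blind kernel does exist. Let $\tilde X$ given $X=x$ have the tempered stable law (Hougaard, 1986) with Laplace transform $\exp\{-x((1+2u)^\alpha-1)/2\}$. Then $\mathbb Ee^{-u\tilde X}=(1+2u)^{-\alpha t/2}$. Thus Theorem 4 needs $\Theta$ to have at least two points.

### 3.2 Overdispersed Counts

For $d\ge2$ independent negative binomial coordinates, $t$ is the common shape parameter and $H(v)=\sum_j\log(1+v_j)+\text{const}$. Here $D\ne\mathbb R^d$, but Proposition 5 still applies and rules out blind thinning for every $\alpha$.

### 3.3 Signed Counts

This example shows that the two quantifiers in Theorem 4(b) really differ. Let $A_t$ be a continuous-time simple random walk on $\mathbb Z$, with $\psi(\xi)=\cosh\xi-1$ and $\Theta=\{\pm\kappa\}$. It is not a bag of words, but it has a blind $\alpha$-thinning whenever $(1-\alpha)\cosh\kappa\ge1$.

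To see this, let $m=\cosh\kappa$ and let $C_n$ be the Chebyshev polynomials of the first kind. Under either topic, $n=|X|$ satisfies
$$\mathbb E\big[C_n(y)/C_n(m)\big]=e^{t(y-m)}\qquad\text{for all }y,$$
and this identity determines the law of $n$. Expand
$$C_n\big(\alpha y+(1-\alpha)m\big)=\sum_{k\le n}c_{nk}\,C_k(y).$$
The $c_{nk}$ are nonnegative, because $C_n$ has nonnegative derivatives on $[1,\infty)$ and powers of $y$ have nonnegative Chebyshev coefficients. Setting $y=m$ shows that $c_{nk}C_k(m)/C_n(m)$ is a Markov kernel from $n$ to $k$, and the two displays show that it thins $|X|$ correctly. For $0<k\le n$, we finish by flipping the sign with probability $\frac12(1-\tanh(\kappa k)/\tanh(\kappa n))$.

## 4 Discussion

Equal information content across topics was introduced to keep the decision boundary fixed under thinning. For Gaussian features it does more: one population constant can stand in for a separate time attached to each example. Theorem 4 shows that this is special to Brownian motion among continuous models. By Theorem 2(c), it is also lost if the constant is misspecified, whereas dropout works for all topics.

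Our negative results concern exact thinning over the whole level set $\Theta$. They do not say how well one can do approximately, or with further knowledge about the topics. We have also not classified models that mix counts with continuous features, and we do not know whether the condition $D=\mathbb R^d$ can be removed from Theorem 4(b).

## 5 Appendix: Proof of Theorem 4

Existence was shown in Sections 2.1 and 2.2, so we only need necessity. Let $I(v)=\sup_\xi\{\xi\cdot v-\psi(\xi)\}$. On $M$, this function is smooth, with $\nabla I(v)=\xi(v)$ and positive definite Hessian.

Let $S\subset\mathbb R^d\setminus\{0\}$ be the support of $\nu$, and let $U$ be the range of $\Sigma$. By Assumption 1, $S$ and $U$ together span $\mathbb R^d$. We write $\operatorname{cone}(\cdot)$ for the set of finite nonnegative combinations. In the integer-valued case, $(A_t)$ is compound Poisson without drift, and lives on the lattice $\Lambda$ generated by $S$.

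### 5.1 The Growth Inequality

We use a standard local form of Cramér's theorem.

**Lemma 6.** *For large $t$, $P_0^t$ has a density $h_t$, with respect to Lebesgue measure or counting measure on $\Lambda$, such that $\log h_t(x)=-tI(x/t)+o(t)$ uniformly for $x/t$ in compact subsets of $M$.*

*Proof.* Let $\xi=\xi(x/t)$. Then $h_t(x)e^{tI(x/t)}$ is the density of $P_\xi^t$ at its own mean, which we compute by Fourier inversion. The characteristic function of $P_\xi^t$ has modulus $e^{-tq_\xi}$, where
$$q_\xi(u)=\tfrac12u^\top\Sigma u+\int(1-\cos u\cdot z)\,e^{\xi\cdot z}\,\nu(dz).$$
Let $q$ be $q_0$ with $\nu$ restricted to a large ball. Then $q_0-q$ is bounded, and $q_\xi\ge cq$ for some $c>0$ uniformly on compact sets of $\xi$.

In the lattice case, choose the ball so that its jumps generate $\Lambda$. Then $q>0$ on the dual torus away from $0$. In the continuous case, Plancherel's theorem shows that $e^{-t_0q}$ is integrable for some $t_0$. It is also uniformly continuous, so $q\to\infty$ at infinity. The zero set of $q$ is then a bounded subgroup, and so equals $\{0\}$.

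In both cases, frequencies outside a fixed neighborhood of $0$ contribute an exponentially small amount to the inversion integral. Inside a small neighborhood, a Taylor expansion of $\psi(\xi+iu)$ gives a contribution asymptotic to a constant times $t^{-d/2}\det(\nabla^2\psi(\xi))^{-1/2}$, uniformly on compacts. $\square$

*Proof of Proposition 5.* The idea is to force $\tilde X$ to be near $tv$ and ask where $X$ must have been. Varying the topic will locate $X/t$ on the ray through $v$, and varying the time will determine $H(X/t)$.

*Step 1: choosing a topic.* For $s>0$ with $sv\in M$,
$$\frac d{ds}H(sv)=s\,v^\top\nabla^2I(sv)\,v>0.\tag{7}$$
Since $I$ is bounded near $v$, we have $\xi\cdot v-\psi(\xi)\to-\infty$ as $|\xi|\to\infty$. Hence $\xi\cdot v$ attains its maximum over the closed set $\{\psi\le\psi_0\}$, at some $\theta_0$. As $D$ is open, $\theta_0\in\Theta$. Strict convexity and Assumption 2 give $\psi_0>\inf\psi$, so
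$$\nabla\psi(\theta_0)=s_0v\quad\text{for some }s_0>0,\qquad\text{and}\qquad H(s_0v)=0.\tag{8}$$

Now take the process with topic $\theta_0$ as the base process, replacing $\psi$ by $\psi(\theta_0+\cdot)-\psi_0$. This leaves $M$ and $H$ unchanged, and Lemma 6 carries over by exponential tilting. For the rest of this proof, then, $\theta_0=0$, $\psi_0=0$, and $H(x)=x\cdot\nabla I(x)-I(x)$. We claim that
$$\theta\cdot z\le0\ \text{ for all }\theta\in\Theta\quad\Longrightarrow\quad z=cv\ \text{ for some }c\ge0.\tag{9}$$
If $d\ge2$, then $\Theta$ is a smooth hypersurface with normal $v$ at $0$, so $z$ is parallel to $v$. For $d=1$ this is automatic. Any other point $\theta\in\Theta$ has $\theta\cdot v<0$ by strict convexity, which gives the sign of $c$.

*Step 2: tilting the output.* Let $\xi=\xi(v/\alpha)$, and let $(X,\tilde X)$ have law
$$Q_t(dx,dy)=P_0^t(dx)\,K(x,dy)\,e^{\xi\cdot y-\alpha t\psi(\xi)}.$$
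By (2), this is a probability measure under which $\tilde X\sim P_\xi^{\alpha t}$. Hence $\tilde X/t\to v$ in probability.

Choose $p>1$ with $p\xi\in D$. Hölder's inequality gives
$$Q_t[|X|>Lt]\le P_0^t[|X|>Lt]^{1-1/p}\;e^{\alpha t(\psi(p\xi)/p-\psi(\xi))}.$$
For large $L$, this tends to zero by Chernoff's bound. So $X/t$ converges in law along a subsequence of integers. Let $x^*$ be any point in the support of the limit.

*Step 3: varying the topic.* For $\theta\in\Theta$, (2) gives
$$\mathbb E_{Q_t}e^{\theta\cdot(X-\tilde X)}=\int P_\theta^{\alpha t}(dy)\,e^{(\xi-\theta)\cdot y-\alpha t\psi(\xi)}=1.$$
Thus $Q_t[\theta\cdot(X-\tilde X)>\varepsilon t]\le e^{-\varepsilon t}$ for every $\varepsilon>0$, and so $\theta\cdot(x^*-v)\le0$. By (9), $x^*=sv$ for some $s\ge1$. In particular, $x^*\in M$.

*Step 4: varying the time.* Fix $\lambda$ close enough to $1$ that $x^*/\lambda\in M$, and let $t'=\lfloor\lambda t\rfloor$. Applying (2) at time $t'$,
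$$\mathbb E_{Q_t}\frac{h_{t'}(X)}{h_t(X)}\le\int P_0^{\alpha t'}(dy)\,e^{\xi\cdot y-\alpha t\psi(\xi)}=e^{\alpha(t'-t)\psi(\xi)}.$$
Along the subsequence, the probability that $X/t$ lies in a given small ball around $x^*$ is eventually bounded away from zero. Restrict the expectation to this event, apply Lemma 6, and then shrink the ball. We obtain
$$I(x^*)-\lambda I(x^*/\lambda)\le\alpha(\lambda-1)\psi(\xi).$$
This holds on both sides of $\lambda=1$, with equality at $\lambda=1$. The derivatives there must therefore agree, which says that $H(x^*)=\alpha\psi(\xi)=\alpha H(v/\alpha)$. Finally, $H(v)\le H(x^*)$ by (7). $\square$

### 5.2 Jumps Limit the Growth

We return to the original base process. For a Lévy measure $\nu'$, let $\Gamma(\nu')$ be the interior of $\operatorname{cone}(\operatorname{supp}\nu')+U$.

**Lemma 7.** *Let $(A'_t)$ be a Lévy process with Gaussian covariance $\Sigma$, Lévy measure $\nu'$, any drift, and Laplace exponent $\psi'$. Let $v\in\Gamma(\nu')$. For all large $s$, the point $sv$ is interior to the convex hull of the support of $A_1'$, and $\psi'(\xi)\ge s\,\xi\cdot v-C_s$ for all $\xi$ and some constant $C_s$.*

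*Proof.* The support of $A_1'$ is stable under adding an element of $U$. It is also stable under adding $z\in\operatorname{supp}\nu'$, as one sees by splitting off the compound Poisson process of jumps near $z$. So for $x_0$ in the support, the convex hull contains the open set $x_0+\Gamma(\nu')$. This set contains $sv=x_0+s(v-x_0/s)$ for large $s$.

All closed half-spaces whose boundary passes through the interior point $sv$ have probability at least some $p>0$. Hence $\mathbb Ee^{\xi\cdot(A_1'-sv)}\ge p$ for all $\xi$. $\square$

**Lemma 8.** *Suppose that a blind $\alpha$-thinning exists. Let $v\ne0$ lie in the relative interior of $\operatorname{cone}(S)$. Then there is a vector $w$ with $w\cdot z\le1$ on $S$ such that*
$$\int_s^{s/\alpha}\big(H(uv)-u\,w\cdot v\big)\frac{du}{u^2}\le0\qquad\text{for all large }s.\tag{10}$$
*Moreover, $v\cdot\xi(uv)\to\infty$ as $u\to\infty$.*

*Proof.* Since $S$ and $U$ span $\mathbb R^d$, we have $v\in\Gamma(\nu)$. By Lemma 7, $uv\in M$ for large $u$. Define
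$$g(x)=\inf\Big\{\int f\,d\nu:\ \int zf(z)\,\nu(dz)=x\Big\},$$
where $f$ ranges over bounded nonnegative functions with compact support in $\mathbb R^d\setminus\{0\}$. This is the smallest jump rate that produces velocity $x$.

The function $g$ is nonnegative and sublinear. Its domain is a convex cone with the same closure as $\operatorname{cone}(S)$, and hence the same relative interior. So $g$ has a subgradient $w$ at $v$, which satisfies $w\cdot v=g(v)$ and $w\cdot x\le g(x)$ for all $x$. The latter gives $w\cdot z\le1$ for $\nu$-almost every $z$, and thus on $S$.

Take any $f$ as above with $\int zf\,d\nu=v$, and put $\gamma=\int f\,d\nu>0$. Choose $\varepsilon>0$ with $\varepsilon f\le1/2$, and write
$$\psi(\xi)=\psi'(\xi)+\varepsilon\int(e^{\xi\cdot z}-1)f\,d\nu.$$
The Lévy measure $(1-\varepsilon f)\nu$ of $\psi'$ still has support $S$. Lemma 7 and Jensen's inequality give, for some $s_1>0$,
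$$\psi(\xi)\ge s_1\,\xi\cdot v+\varepsilon\gamma\,e^{\xi\cdot v/\gamma}-C.$$
Maximizing over the scalar $\xi\cdot v$ in the definition of $I$, we get $I(uv)\le\gamma u\log u+O(u)$.

Now let $G(u)=(I(uv)+\psi_0)/u$, so that $G'(u)=H(uv)/u^2$ and $G(u)\le\gamma\log u+O(1)$. Let $\delta(s)=G(s/\alpha)-G(s)$. For large $s$, (6) and a change of variables give $\delta(s/\alpha)\ge\delta(s)$. Therefore
$$n\,\delta(s)\le G(s\alpha^{-n})-G(s)\le\gamma\,n\log(1/\alpha)+O(1).$$
Letting $n\to\infty$ and taking the infimum over $f$ yields $\delta(s)\le(w\cdot v)\log(1/\alpha)$, which is (10).

Finally, $H(uv)>0$ for large $u$, by (7) and (8). So $G$ is eventually increasing with $\delta(s)>0$, and the last display shows that $G\to\infty$. Hence $v\cdot\xi(uv)=G(u)+H(uv)/u\to\infty$. $\square$

### 5.3 Continuous Features

Suppose that a blind $\alpha$-thinning exists and that $\nu\ne0$. For any $w$ with $w\cdot z\le1$ on $S$, define the Lévy measure
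$$\nu_w(dz)=(1-w\cdot z)\,\nu(dz).$$
We first find a direction $v\ne0$ in the relative interior of $\operatorname{cone}(S)$ such that
$$v\in\Gamma(\nu_w)\quad\text{for every such }w.\tag{11}$$
If $U=\mathbb R^d$, any choice will do, so suppose that $U\ne\mathbb R^d$.

For every $\varepsilon>0$, the points of $S$ with norm below $\varepsilon$ span $\mathbb R^d$ together with $U$. Otherwise some nonzero projection of $A_t$ would be compound Poisson with drift, and would have an atom.

We can therefore choose points of $S$ one at a time, forming $d(d+1)+1$ finite blocks that each span $\mathbb R^d$ together with $U$. We take each new point so close to the origin that it avoids every affine hull of earlier points that does not contain the origin. Let $\mathcal B$ be the set of chosen points, which are distinct. By construction, the points of $\mathcal B$ on any hyperplane $\{w\cdot z=1\}$ are affinely independent, so there are at most $d$ of them.

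For $F\subset\mathcal B$ with $|F|\le d$, let $O_F$ be the interior of $\operatorname{cone}(\mathcal B\setminus F)+U$. Any $d+1$ such sets $F$ leave some block untouched, and the sum of the points in that block lies in each of the corresponding convex sets $O_F\cap\operatorname{cone}(\mathcal B)$. By Helly's theorem, $\bigcap_FO_F$ meets $\operatorname{cone}(S)$. Since this intersection is open, it contains a nonzero $v$ in the relative interior of $\operatorname{cone}(S)$. Given $w$, take $F=\{z\in\mathcal B:w\cdot z=1\}$. Then $\mathcal B\setminus F\subset\operatorname{supp}\nu_w$, and (11) follows.

Now let $w$ be the vector that Lemma 8 provides for this $v$. Differentiating the Lévy–Khintchine formula shows that, on $D$,
$$\psi(\xi)-w\cdot\nabla\psi(\xi)=\tfrac12\xi^\top\Sigma\xi+\int\big(e^{\xi\cdot z}-1-\xi\cdot z\,1_{|z|\le1}\big)\nu_w(dz)+(\text{an affine function of }\xi).$$
Up to a constant, this is the Laplace exponent of a process with Lévy measure $\nu_w$. Evaluating at $\xi(uv)$ and using (11) and Lemma 7, we find $s_1>0$ and $C$ such that
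$$H(uv)-u\,w\cdot v\ \ge\ s_1\,v\cdot\xi(uv)-C.$$
The right side tends to infinity by Lemma 8, which contradicts (10). Hence $\nu=0$, proving (a).

### 5.4 Integer-Valued Features

Here $M$ is the interior of $\operatorname{cone}(S)$, and
$$\psi(\xi)-\psi_0=\sum_{z\in S}e^{\xi\cdot z}\nu\{z\}-c,$$
where $c>0$ is the total jump rate shared by all topics. We consider two cases.

*Case 1: $0\notin\operatorname{conv}(S)$.* This covers nonnegative features. Suppose that a blind thinning exists for one $\alpha$. Take any $\xi$ with $v=\nabla\psi(\xi)\ne0$, let $w$ be as in Lemma 8, and put $\varphi(u)=H(uv)/u-w\cdot v$. Then
$$u\,\varphi(u)=\sum_{z\in S}(1-w\cdot z)\,e^{\xi(uv)\cdot z}\,\nu\{z\}-c\ \ge\ -c.$$
By (6), the sequence $\varphi(u\alpha^{-n})$ is nondecreasing in $n$, and by the display its limit is nonnegative. On the other hand, (10) says that $\int_1^{1/\alpha}\varphi(u\alpha^{-n})\,du/u\le0$ for large $n$. By monotone convergence, the limit is zero for almost every $u\in[1,1/\alpha]$. Thus $\varphi\le0$ almost everywhere on this interval, and $\varphi(1)\le0$ by continuity. In other words,
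$$\sum_{z\in S}(1-w\cdot z)\,e^{\xi\cdot z}\,\nu\{z\}\le c,\tag{12}$$
where every term is nonnegative.

Let $S_0\subset S$ be a finite spanning set. As $0\notin\operatorname{conv}(S_0)$, there is a $\zeta$ with $\zeta\cdot z>0$ on $S_0$. Because $D=\mathbb R^d$, we may apply (12) with $\xi=L\zeta$ and let $L\to\infty$. The corresponding vectors $w_L$ satisfy $w_L\cdot z\to1$ for each $z\in S_0$. So they converge to a vector $w$ with $w\cdot z=1$ on $S_0$. This vector is determined by any basis in $S_0$, so it does not change when we enlarge $S_0$. Hence $w\cdot z=1$ on $S$, and $(A_t)$ is a bag of words.

*Case 2: $0\in\operatorname{conv}(S)$.* We show that no blind thinning exists for $\alpha$ near $1$. Fix a topic, and let $\mu$ be its jump distribution. Since $S\subset\mathbb Z^d$, the origin is a rational convex combination of jumps, so some nonempty finite sum of jumps vanishes. Let $n\ge2$ be the least positive integer with $p:=\mu^{*n}\{0\}>0$.

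Writing both sides of (2) as Poisson mixtures gives
$$\sum_{k\ge0}\frac{(ct)^k}{k!}\,\mu^{*k}K=\sum_{k\ge0}\frac{(ct)^k}{k!}\,\big((1-\alpha)\delta_0+\alpha\mu\big)^{*k}\qquad\text{for all }t>0.$$
The coefficients must match. The term $k=0$ gives $K(0,\{0\})=1$. The term $k=n$, evaluated on $\{0\}$, then gives $p\le(1-\alpha)^n+\alpha^np$. Hence $p\le(1-\alpha)^{n-1}$, which fails for $\alpha$ close to $1$. This completes the proof of (b). $\square$
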